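\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\bc{\mathbf{c}}
\def\bk{\mathbf{k}}

\begin{document}

\title{Optimal Navigation Precision from Repeated Sampling Schemes in Inertial Sensor Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic errors of an inertial sensor are calibrated from static recordings, and their parameters often change from one recording to the next. Multi-signal methods pool the recordings into one model for the navigation filter, but it is not known how good the resulting filter is, or how good it could be. In this work we determine the best achievable performance for sums of white noise, Gauss--Markov processes and a random walk whose parameters follow an unspecified distribution. Consider $K$ replicates of length $T$ and missions of length $N$. Under mild conditions and up to logarithmic factors, the minimax relative error of the variance reported by the filter is $K^{-\alpha}$, where $\alpha=\pi^{-1}\arcsin\min(1,T/N)$. The minimax relative excess mean squared error over the best fixed filter is $K^{-2\alpha}$. One model, fitted to pooled variances of unbalanced Haar wavelet coefficients, attains both rates for all linear navigation problems at once. No procedure does better, even if each replicate contains only a white noise and one Gauss--Markov process. As $K$ grows, consistent calibration is therefore possible if and only if $N=o(T\log K)$. When the parameters do not vary between replicates, $N/T$ can instead grow like a power of $K$.
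\end{abstract}

\begin{IEEEkeywords}
Inertial Sensor Calibration, Wavelet Variance, Kalman Filter, Minimax Rate, Navigation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nertial} sensors allow a vehicle to track its position and orientation between external fixes, and through periods in which no fix is available. The Kalman filter that combines them with other measurements needs a stochastic model of their errors. This model determines both the navigation solution and the uncertainty reported with it. It is usually a sum of a White Noise (WN), first-order Auto-Regressive (AR1, or Gauss--Markov) processes and a Random Walk (RW). Its parameters are fitted to a static recording through the Allan Variance (AV) \cite{allan} or the closely related Wavelet Variance (WV) \cite{gmwm}.

Repeated recordings of one device often have significantly different WV. Following \cite{radi}, Bakalli et al.\ \cite{bakalli} describe this by a \emph{near-stationary} framework, in which each replicate draws its parameters from an unspecified distribution $G$. They compare three ways of pooling the replicates and favor the Average WV (AWV) estimator, which fits the model to the mean WV. Their theory concerns the parameter that minimizes a WV distance, while the effect on navigation is examined in a case study. Other work constructs conservative models, from ranges of Gauss--Markov parameters \cite{langel} or from AV data \cite{lethander}. To our knowledge, three basic questions have remained open. How close to the best filter can a given calibration campaign bring us? Does pooling second moments waste information? Can many short replicates replace a long one?

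This work answers these questions by deriving the minimax rates for the navigation error and for its reported variance. The rates depend on the length $T$ of the $K$ replicates and on the length $N$ of the mission through the exponent
\begin{equation}\label{eq:alpha}
\alpha:=\frac1\pi\arcsin\min\Big(1,\frac TN\Big).
\end{equation}
A variant of the AWV attains them without any identifiability condition and without knowing the number of AR1 processes. The matching lower bound already holds in the three-parameter WN\,+\,AR1 model used in the first simulation of \cite{bakalli}. Parameter variation thus makes this small model as hard to calibrate as an arbitrary mixture of Gauss--Markov processes.

The closest mathematical result is due to Brown and Grabovsky \cite{brown}. They show that a completely monotone function known to relative precision $\epsilon$ on $[0,1]$ is determined at a fixed $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. The arcsine in \eqref{eq:alpha} has the same origin. Their result is deterministic and concerns one value of one function. Here we must control all filters simultaneously, from sampled data and uniformly in $N/T$. We must also show that the full distribution of the replicates allows no better rate than their second moments do. The latter is not automatic, since higher moments do carry information on the distribution of a random autoregressive coefficient \cite{robinson}. A logarithmic horizon and a change of exponent also occur in the prediction of unseen species \cite{osw,pw}, which inspired the form of our result. Learning from many trajectories, including evaluation on longer ones, is studied in \cite{tu} for linear regression with common parameters.

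The rest of the paper is arranged as follows. Sec.~\ref{sec:ms} defines the framework, the performance criteria and the estimator. Sec.~\ref{sec:prop} states and proves the rates, compares them with the case of fixed parameters and discusses their consequences. Sec.~\ref{sec:conc} gives our conclusions.

\section{Multi-Signal Calibration for Navigation}\label{sec:ms}

\subsection{Near-Stationary Framework}

Let $\M$ be the set of finite non-zero positive measures on $[0,1]$. To $\vartheta\in\M$ we associate a Gaussian process $(X_t)$ with centered stationary increments and variogram
\[
\gamma_\vartheta(h):=\tfrac12\var(X_{t+h}-X_t)=\int\sum_{j=0}^{|h|-1}\phi^j\,\vartheta(d\phi),
\]
where $0^0=1$. A point mass $\delta_\phi$ gives a WN if $\phi=0$, an AR1 with coefficient $\phi$ if $0<\phi<1$, and a RW if $\phi=1$. Sums of measures give sums of independent processes. We write $\M_m$ for the models made of a WN and at most $m$ further atoms.

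The level of the process is an unknown constant, which includes the turn-on bias and is new in every run. We therefore work with \emph{contrasts}, i.e., vectors $\bc$ whose entries sum to zero. With $\hat c(\omega):=\sum_tc_te^{-it\omega}$, the variance of $\sum_tc_tX_t$ is
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_\vartheta(\bc)&:=-\sum_{s,t}c_sc_t\gamma_\vartheta(s-t)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat c|^2f_\vartheta\,d\omega,\\
f_\vartheta(\omega)&:=\int\frac{1+\phi}{|1-\phi e^{i\omega}|^2}\,\vartheta(d\phi).
\end{aligned}
\end{equation}

As in \cite{bakalli}, the parameters $\vartheta_1,\dots,\vartheta_K$ are independent draws from $G$, and replicate $i$ is an independent run of length $T$ from model $\vartheta_i$. The calibration data are these $K$ runs, each with its sample mean removed. Since $Q_\vartheta$ is linear in $\vartheta$, a new run has the second moments of the \emph{mean model}
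\[
\mu_G:=\E[\vartheta_i].
\]
In general $\mu_G$ has infinitely many AR1 components, even if each $\vartheta_i$ has only one.

\subsection{Navigation Performance}

Let $\mathbf X=(X_1,\dots,X_N)^\intercal$ be the sensor error in a new run. A \emph{mission} of length $N$ consists of observations $\mathbf Y$ and a scalar target $Z$ of the form
\[
\mathbf Y=\mathbf H\mathbf X+\bm\xi,\qquad Z=\mathbf h^\intercal\mathbf X+\zeta .
\]
Here $\mathbf H$ and $\mathbf h$ are known, and $(\bm\xi,\zeta)$ is centered, independent of $\mathbf X$ and of known covariance. This covers linearized aided navigation along any trajectory and with any pattern of outages.

A gain $\bk$ is \emph{admissible} if $\mathbf h-\mathbf H^\intercal\bk$ is a contrast, so that $\bk^\intercal\mathbf Y$ is unbiased for $Z$ whatever the level of the run. Its Mean Squared Error (MSE) under a model $\mu$ is
\[
P_\mu(\bk):=Q_\mu(\mathbf h-\mathbf H^\intercal\bk)+\var(\zeta-\bk^\intercal\bm\xi).
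\]
We consider missions for which admissible gains exist and the minimum $P^*_\mu$ over them is positive. The Kalman filter for $\mu$, with a diffuse bias state, uses a minimizing gain and reports $P_\mu^*$. The true MSE of a gain, averaged over runs, is $P_{\mu_G}(\bk)$. Hence the best fixed filter, for every mission, is the Kalman filter for $\mu_G$.

A \emph{procedure} is any measurable rule that maps the calibration data and the mission to an admissible gain $\hat\bk$ and a reported variance $\hat P$. Its losses in reliability and in accuracy are
\[
\mathcal E_1:=1\wedge\Big|\frac{\hat P}{P_{\mu_G}(\hat\bk)}-1\Big|,\qquad
\mathcal E_2:=1\wedge\Big(\frac{P_{\mu_G}(\hat\bk)}{P^*_{\mu_G}}-1\Big).
\]

\subsection{Multi-Signal Approach}

For integers $a,b\ge1$, the unbalanced Haar wavelet \cite{girardi} is the unit contrast
\[
\bm\psi_{a,b}:=\sqrt{\frac{ab}{a+b}}\,\big(\underbrace{\tfrac1a,\dots,\tfrac1a}_{a},\underbrace{-\tfrac1b,\dots,-\tfrac1b}_{b}\big).
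\]
Put $\nu_\mu(a,b):=Q_\mu(\bm\psi_{a,b})$. In particular, $\nu_\mu(a,a)/a$ is the AV at averaging time $a$.

Let $\mathcal P$ be the set of pairs $(a,b)$ with $a+b\le T$ in which both entries have the form $2^ju$, for integers $j\ge0$ and $1\le u\le2K$. For $(a,b)\in\mathcal P$, let $\hat\nu_i(a,b)$ be the mean squared wavelet coefficient over all positions in replicate $i$. Split the replicates into $\min(K,\lceil64\log K\rceil)$ groups whose sizes differ by at most one. Let $\bar\nu(a,b)$ be the median of the group averages of $\hat\nu_i(a,b)$, i.e., the median-of-means estimator \cite{lugosi}. We define the Unbalanced AWV (UAWV) as a measurable choice of
\begin{equation}\label{eq:est}
\hat\mu\in\argmin_{\mu\in\M}\ \max_{(a,b)\in\mathcal P}\Big|\frac{\nu_\mu(a,b)}{\bar\nu(a,b)}-1\Big| .
\end{equation}
This is a linear program in $\mu$. The minimum is attained, because $[0,1]$ is compact and $\nu_\mu(1,1)$ is the mass of $\mu$. By Carath\'eodory's theorem $\hat\mu$ can be given finitely many atoms, so it is an ordinary state-space model. The \emph{UAWV filter} is the Kalman filter for $\hat\mu$. The model $\hat\mu$ depends neither on the mission nor on $N$.

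\section{Statistical Properties}\label{sec:prop}

Our results use two assumptions, the first of which involves a fixed constant $B\ge4$.

\begin{Assumption}[Parameter Variation]\label{A}
For all $a+b\le T$,
\[
\E[\nu_{\vartheta_i}(a,b)^2]\le B\,\big(\E[\nu_{\vartheta_i}(a,b)]\big)^2<\infty .
\]
\end{Assumption}

\begin{Assumption}[Sampling Scheme]\label{B}
$K\ge3$, $N\ge6$ and $(\log K)^3\le T\le\exp(K^2)$.
\end{Assumption}

Assumption~\ref{A} bounds the coefficient of variation of the WV between replicates, at the observed scales only. Assumption~\ref{B} covers the usual campaigns, such as that of \cite{bakalli} with $K=8$ training replicates and $T\approx8.5\cdot10^6$.

For a family $\mathcal F\subset\M$ and $j=1,2$, define the minimax risk
\[
R_j(\mathcal F):=\inf_{\text{procedures}}\ \sup_G\ \sup_{\text{missions}}\ \E[\mathcal E_j],
\]
where $G$ ranges over the distributions on $\mathcal F$ that satisfy Assumption~\ref{A}. With $\alpha$ as in \eqref{eq:alpha}, put
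\[
\rho:=K^{-\alpha},\qquad \ell:=\log(e/\rho)=1+\alpha\log K .
\]

\begin{Theorem}\label{thm}
Let $\M_1\subset\mathcal F\subset\M$. Under Assumption~\ref{B}, for $j=1,2$,
\[
c\,(\rho\,\ell^{-9})^j\le R_j(\mathcal F)\le C\,(\rho\,\ell^{15})^j,
\]
where $c>0$ is absolute and $C$ depends only on $B$. The UAWV filter attains the upper bound, even with the supremum over missions inside the expectation.
\end{Theorem}

The logarithmic factors are powers of $\log(e/\rho)$, so the risks vanish exactly when $\rho$ does. Since $\alpha$ is of order $\min(1,T/N)$, we obtain the following.

\begin{Corollary}\label{cor}
Let $K\to\infty$, with $T$ and $N$ varying subject to Assumption~\ref{B}. For $\mathcal F$ as above and $j=1,2$, we have $R_j(\mathcal F)\to0$ if and only if $N=o(T\log K)$.
\end{Corollary}

The next two subsections prove Theorem~\ref{thm}. Constants $c,C$ may change from line to line and never depend on $K$, $T$, $N$, $G$ or the mission. We will use the inequality
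\begin{equation}\label{eq:arcsin}
\arcsin((1-x)y)\ge(1-2\sqrt x)\arcsin y,\qquad x,y\in[0,1].
\end{equation}
It holds because the two arcsines differ by $\int_{1-x}^1y(1-y^2u^2)^{-1/2}du\le2y\sqrt x$.

\subsection{Precision of the UAWV}

The argument is based on the expected centered sum of squares of $n$ consecutive observations,
\[
g_\mu(n):=\frac1n\sum_{s,t=1}^n\gamma_\mu(s-t).
\]
The analysis of variance for two groups gives
\begin{equation}\label{eq:anova}
\nu_\mu(a,b)=g_\mu(a+b)-g_\mu(a)-g_\mu(b).
\end{equation}
We measure the size of a model at a real scale $n>0$ by
\[
S_\mu(n):=\int(1-\phi+1/n)^{-2}\mu(d\phi).
\]
For $n\le n'$ and $0<\omega\le\pi$, we have
\begin{equation}\label{eq:S}
\begin{gathered}
S_\mu(n)\le S_\mu(n')\le(n'/n)^2S_\mu(n),\\
S_\mu(1/\omega)\le f_\mu(\omega),
\end{gathered}
\end{equation}
the last bound because $|1-\phi e^{i\omega}|\le1-\phi+\omega$.

\begin{Lemma}\label{L1}
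The function $g_\mu$ has an analytic extension to $\Re z>0$, real on the positive axis, with the following property. For each real $n\ge1$ there is $d_n\in\R$ such that
\[
|g_\mu(z)-d_nz|\le C\,S_\mu(n)(1+|z|/n)^2 .
\]
\end{Lemma}

\begin{proof}
Take first $\mu=\delta_\phi$ with $\phi=e^{-\lambda}\in(0,1)$, and put $q:=1-\phi$. Summing geometric series shows that, at positive integers,
\begin{equation}\label{eq:g}
g_{\delta_\phi}(z)=\frac zq-\frac{1+\phi}{q^2}+\frac{2\phi\lambda}{q^3}\,\frac{1-e^{-\lambda z}}{\lambda z}.
\end{equation}
We use this formula as the extension. Its limits at $\phi=0$ and $\phi=1$ are $z-1$ and $(z^2-1)/3$, which are the correct values there.

If $q\ge1/(2n)$, take $d_n=1/q$. Since $\phi\lambda\le q$ and the last fraction in \eqref{eq:g} has modulus at most one, the remainder is at most $4/q^2\le36S_{\delta_\phi}(n)$.

If $q<1/(2n)$, then $q\le\lambda\le2q$, and the last fraction differs from $1-\lambda z/2$ by at most $\lambda^2|z|^2/6$. The resulting constant term is $2\phi(\lambda-\sinh\lambda)/q^3$ and the coefficient of $z$ is $d_n=(q^2-\phi\lambda^2)/q^3$. Both are bounded. The remainder is therefore at most $C(1+|z|^2)$, and $n^2\le3S_{\delta_\phi}(n)$.

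Integrating over $\mu$ proves the lemma.
\end{proof}

Now fix two models $\mu,\mu'$ and write
\[
D:=g_\mu-g_{\mu'},\quad S:=S_{\mu+\mu'},\quad D_n(z):=D(z)-\frac znD(n).
\]
The functions $D_n$ differ from each other by multiples of $z$. By Lemma~\ref{L1},
\begin{equation}\label{eq:prior}
|D_n(z)|\le C\,S(n)(1+|z|/n)^2,\qquad \Re z>0,\ n\ge1 .
\end{equation}
The next two lemmas assume that the wavelet variances of the two models nearly match:
\begin{equation}\label{eq:match}
|\nu_\mu-\nu_{\mu'}|\le\epsilon\,\nu_{\mu+\mu'}\ \text{ on }\mathcal P,\qquad \epsilon:=A\sqrt{\frac{\log K}{K}} .
\end{equation}
Here $A\ge1$ is fixed, and constants may depend on it. The first lemma treats the observed scales by the doubling argument of Hyers \cite{hyers}.

\begin{Lemma}\label{L2}
Under \eqref{eq:match}, $|D_n(a)|\le C\epsilon S(n)$ for all integers $1\le a\le n\le T$.
\end{Lemma}

\begin{proof}
Let $a+b\le n$. Rounding down gives $(a',b')\in\mathcal P$ with $1\le a/a',\,b/b'\le1+1/K$. Cauchy's estimate and \eqref{eq:prior} give $|D_n'(t)|\le CS(n)/t$ for $0<t\le n$. Hence replacing $a$, $b$ and $a+b$ by $a'$, $b'$ and $a'+b'$ changes the values of $D_n$ by at most $CS(n)/K$. Also $\nu_{\mu+\mu'}(a',b')\le CS(n)$, by \eqref{eq:anova} and Lemma~\ref{L1}. Thus
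\[
|D_n(a+b)-D_n(a)-D_n(b)|\le e_0:=C\epsilon S(n).
\]
Let $M$ be the maximum of $|D_n|$ on $\{1,\dots,n\}$. As $D_n(n)=0$, we may suppose it is attained at some $a<n$. If $2a\le n$, taking $b=a$ gives $2M\le M+e_0$. Otherwise $b=n-a$ satisfies $2b\le n$ and $|D_n(b)|\ge M-e_0$, so that $2(M-e_0)\le M+e_0$. In both cases $M\le3e_0$.
\end{proof}

To go beyond the observed scales we use the two-constants theorem \cite[Sec.~4.3]{ransford} in the following form. If $\Phi$ is analytic with $|\Phi|\le1$ on $\Re z>a$, and $|\Phi|\le\sigma\le1$ on $(a,b]$, then
\begin{equation}\label{eq:two}
|\Phi(x)|\le\sigma^{\frac2\pi\arcsin\frac{b-a}{x-a}},\qquad x>b .
\end{equation}
The exponent is the harmonic measure of the slit $(a,b]$, as one sees from the conformal map $z\mapsto\arcsin\frac{b-a}{z-a}$ onto a strip.

\begin{Lemma}\label{L3}
Suppose that Assumption~\ref{B} and \eqref{eq:match} hold, that $N\ge T$ and that $\ell$ exceeds a large constant. Put $N':=N+\lceil N/\ell^2\rceil$. Then $|D_n(a)|\le C\rho\,\ell^{5/2}S(n)$ for all integers $1\le a\le n\le N'$.
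\end{Lemma}

\begin{proof}
Put $L:=\lceil\log K\rceil$ and note that $K$ is large. For real $t\in[4L,T-L]$, interpolate $D_T$ at the $2L$ integers $\lfloor t\rfloor-L+1,\dots,\lfloor t\rfloor+L$. Their distances to $t$ are at most $1,1,2,2,\dots,L,L$. Each Lagrange basis polynomial is therefore bounded at $t$ by $(L!)^2/(L!\,(L-1)!)=L$. By \eqref{eq:prior} and Cauchy's estimate, the interpolation error is at most $CS(T)(L!)^2(3L)^{-2L}\le CS(T)/K$. With Lemma~\ref{L2}, this gives
\begin{equation}\label{eq:real}
|D_T(t)|\le CL^2\epsilon S(T),\qquad 4L\le t\le T-L .
\end{equation}

Fix $T<n\le N'$ and $\theta\in[1/2,1]$, and consider
\[
\Phi(z):=\frac{D(z)-D(\theta z)/\theta}{S(n)(1+z/n)^2}.
\]
The numerator is unchanged if $D$ is replaced by $D_n$ or by $D_T$. The first choice and \eqref{eq:prior} give $|\Phi|\le C$ on $\Re z>0$. The second choice and \eqref{eq:real} give $|\Phi|\le CL^2\epsilon$ on $[8L,T-L]$. Since $N\ge T\ge(\log K)^3$,
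\[
\frac{T-9L}{n-8L}\ge\Big(1-\frac C{\ell^2}\Big)\frac TN .
\]
Hence \eqref{eq:two} and \eqref{eq:arcsin} yield
\[
|\Phi(n)|\le C(L^2\epsilon)^{2\alpha(1-C/\ell)}\le C\rho\,(\log K)^{5\alpha}\le C\rho\,\ell^{5/2}.
\]
We used $\alpha\log K\le\ell$ and $(\log K)^\alpha=(\alpha\log K)^\alpha\alpha^{-\alpha}\le2\ell^{1/2}$.

Taking $\theta=a/n$, we obtain
\[
\Big|\frac{D(n)}n-\frac{D(a)}a\Big|\le C\rho\,\ell^{5/2}\,\frac{S(n)}n
\]
for integers $a\in[n/2,n]$. For $n\le T$ the same bound follows from Lemma~\ref{L2}, because $u\mapsto e^{-u}\sqrt{1+u}$ is decreasing and so $\epsilon\le C\rho\,\ell^{1/2}$.

For a general $a\le n$, sum this bound along $n_0=n$, $n_{i+1}=\max(a,\lceil n_i/2\rceil)$, stopping at $a$. Since $S(n_i)\le S(n)$ and $\sum_i1/n_i\le C/a$, the claim follows.
\end{proof}

The next lemma passes from these particular quantities to every contrast, with no loss depending on $N$.

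\begin{Lemma}\label{L4}
Let $0<\eta\le1$ and let $N'$ be an integer in $[(1+\eta)N,2N]$. Suppose that $|D_n(a)|\le\sigma S(n)$ for all integers $1\le a\le n\le N'$. Then, for every integer $k\ge5$ and every contrast $\bc\in\R^N$,
\[
|Q_\mu(\bc)-Q_{\mu'}(\bc)|\le C(\sigma+e^{-k})(k/\eta)^4\,Q_{\mu+\mu'}(\bc).
\]
\end{Lemma}

\begin{proof}
For $u<u'$, let $\chi_{u,u'}$ be a $C^k$ function with values in $[0,1]$, equal to one up to $u$ and to zero from $u'$, with $|\chi_{u,u'}^{(j)}|\le(Ck/(u'-u))^j$ for $j\le k$. Such a function is obtained by convolving a step with $k+1$ uniform densities. Define
\[
\Psi(t):=\chi_{N,N'}(|t|)\,|t|\,D_{N'}(|t|),\qquad\Psi(0):=0 .
\]
On the integers, the central second difference of $|t|g_\mu(|t|)$ is $2\gamma_\mu(t)$. For $|t|<N$, that of $\Psi$ is therefore $2(\gamma_\mu-\gamma_{\mu'})(t)$ plus a constant, which a contrast removes. With $\hat\Psi(\omega):=\sum_{t\in\mathbb Z}\Psi(t)e^{-it\omega}$, we get
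\begin{equation}\label{eq:four}
Q_\mu(\bc)-Q_{\mu'}(\bc)=\frac1{4\pi}\int_{-\pi}^{\pi}|\hat c|^2\,|1-e^{i\omega}|^2\,\hat\Psi\,d\omega .
\end{equation}

Fix $0<\omega\le\pi$. Put $M:=C_1k/\eta$, with $C_1$ a large absolute constant, and $n:=\lceil M/\omega\rceil\le2M/\omega$. We claim that
\begin{equation}\label{eq:claim}
|\hat\Psi(\omega)|\le C(\sigma+e^{-k})\,n^2S(n).
\end{equation}
If $2n>N$, this follows by summing $|\Psi(t)|\le\sigma N'S(N')$ and using \eqref{eq:S}.

Otherwise write $\Psi=\Psi_0+\Psi_1$, where
\[
\Psi_0(t):=\chi_{n,2n}(|t|)\,|t|\,D_{2n}(|t|).
\]
Direct summation again gives $|\hat\Psi_0|\le C\sigma n^2S(n)$. The function $\Psi_1$ is even and compactly supported. It is a multiple of $t^2$ on $[-n,n]$, so it is $C^k$ on $\R$. Up to a multiple of $t^2$, it equals
\begin{itemize}
\item $(1-\chi_{n,2n}(t))\,tD_{2n}(t)$ on $[n,2n]$;
\item $tD_u(t)$ on $[2n,N]$, for any fixed $u\ge1$;
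\item $\chi_{N,N'}(t)\,tD_{N'}(t)$ on $[N,N']$.
\end{itemize}
Whenever $1\le t\le u\le2t$, Cauchy's estimate and \eqref{eq:prior} bound the $j$th derivative of $zD_u(z)$ at $t$ by $Cj!\,t^{1-j}S(t)$. Leibniz's rule then gives, for an absolute $C_2$,
\[
|\Psi_1^{(k)}(t)|\le C\Big(\frac{C_2k}{\eta t}\Big)^k\,t\,S(t),\qquad t\ge n .
\]
The sum over $\mathbb Z$ of the absolute $k$th differences of $\Psi_1$ is at most $\int|\Psi_1^{(k)}|$. Using $S(t)\le(t/n)^2S(n)$ and $k\ge5$, we obtain
\[
|1-e^{i\omega}|^k\,|\hat\Psi_1(\omega)|\le C\Big(\frac{C_2k}{\eta n}\Big)^kn^2S(n).
\]
Since $n|1-e^{i\omega}|\ge2M/\pi$, a large enough $C_1$ gives \eqref{eq:claim}.

Finally, \eqref{eq:S} gives $\omega^2n^2S(n)\le(2M)^4f_{\mu+\mu'}(\omega)$. Inserting \eqref{eq:claim} into \eqref{eq:four} and comparing with \eqref{eq:Q} proves the lemma.
\end{proof}

We can now prove the first half of Theorem~\ref{thm}.

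\begin{Proposition}\label{P1}
Under Assumptions~\ref{A} and \ref{B}, with probability at least $1-CK^{-2}$, the UAWV filter satisfies $\mathcal E_j\le C(\rho\,\ell^{15})^j$ for $j=1,2$ and for all missions of length $N$.
\end{Proposition}

\begin{proof}
We may assume $N\ge T$, since a shorter mission can be padded with zeros without changing $\alpha$. We may also assume that $\ell$, and hence $K$, is large, since the losses are at most one.

We have $\E[\hat\nu_i]=\nu_{\mu_G}$. Jensen's inequality, the Gaussian fourth moment and Assumption~\ref{A} give $\E[\hat\nu_i^2]\le3B\nu_{\mu_G}^2$. By Chebyshev's inequality, each group average has relative error at most $C\sqrt{\log K/K}$ with probability at least $3/4$. By Hoeffding's inequality, the median has a larger error with probability at most $K^{-8}$. Assumption~\ref{B} gives $|\mathcal P|\le CK^6$. Thus, with probability at least $1-CK^{-2}$, the bound holds on all of $\mathcal P$.

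On this event, as $\mu_G$ is a candidate in \eqref{eq:est}, the pair $(\hat\mu,\mu_G)$ satisfies \eqref{eq:match} with $A$ depending only on $B$. Apply Lemma~\ref{L3}, and then Lemma~\ref{L4} with $\eta=\ell^{-2}$ and $k=\lceil\ell\rceil+4$. As $\rho\,\ell^{15}$ is small, we obtain on all contrasts in $\R^N$
\begin{equation}\label{eq:loewner}
|Q_{\hat\mu}-Q_{\mu_G}|\le\sigma\,Q_{\mu_G},\qquad\sigma:=C\rho\,\ell^{15}\le\tfrac12 .
\end{equation}
This gives $\mathcal E_1\le\sigma$ for every mission.

For $\mathcal E_2$, let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle'$ denote covariances under $\mu_G$ and $\hat\mu$. Let $e$ and $e+d$ be the errors of the Kalman filters for these two models. Their optimality gives $\langle e,d\rangle=0$ and $\langle e+d,d\rangle'=0$. Therefore, by \eqref{eq:loewner} and polarization,
\[
\|d\|^2=\langle e+d,d\rangle-\langle e+d,d\rangle'\le\sigma\|e+d\|\,\|d\| .
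\]
Since $\|e+d\|^2=\|e\|^2+\|d\|^2$, we get $\mathcal E_2\le\|d\|^2/\|e\|^2\le\sigma^2/(1-\sigma^2)$.
\end{proof}

As $K^{-2}\le\rho^2$, the upper bounds of Theorem~\ref{thm} follow.

\subsection{Limits for Any Procedure}

The lower bound needs only two simple missions. Let $I_t:=X_1+\dots+X_t$ be the integrated error, for instance the heading error caused by a gyroscope. For $N$ a multiple of six, the target is $I_N$, and the vehicle coasts after receiving
\begin{itemize}
\item one exact fix $I_{N/2}$ (Mission 1), or
\item two exact fixes $I_{N/3}$ and $I_{2N/3}$ (Mission 2).
\end{itemize}

We construct two sensors whose mean models agree very closely up to lag $T$ and separate near lag $N$. We then randomize the amplitude of the AR1 process so that the higher moments of the replicates also agree. This last step adapts the moment-matching priors of \cite{cailow,wuyang}.

\begin{Proposition}\label{P2}
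Under Assumption~\ref{B}, $R_j(\M_1)\ge c(\rho\,\ell^{-9})^j$ for $j=1,2$.
\end{Proposition}

\begin{proof}
Round $N$ down to a multiple of six. By \eqref{eq:arcsin} this changes $\alpha$ by at most $C/\sqrt T$, and hence $\rho$ and $\ell$ by bounded factors.

\emph{Step 1: reduction to two sensors.}
Let $U_1,U_2,\dots$ be the sums of $X_t$ over consecutive blocks of length $n$. Under any model,
\begin{equation}\label{eq:v}
\var(U_{i+1}-U_1)=2\sum_{s,t=1}^n\big[\gamma(in+s-t)-\gamma(s-t)\big].
\end{equation}
Under $\mu_G$, call this quantity $u$ when $(n,i)=(N/2,1)$, and $v_i$ when $n=N/3$ and $i=1,2$.

Mission 1 has a single admissible gain, whose MSE is $u$. In Mission 2 the errors of the admissible gains are $(U_3-U_2)+x(U_2-U_1)$, $x\in\R$. Their MSE is
\[
v_1\big[(x+\tau)^2+1-\tau^2\big],\qquad\tau:=\frac{v_2}{2v_1}-1\in(-1,1).
\]
Suppose that $G_+$ and $G_-$ give calibration data at total variation distance at most $1/2$, and that for some $\sigma\le1$
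\begin{equation}\label{eq:sep}
u^+/u^--1\ge\sigma,\qquad\tau^+-\tau^-\ge\sigma .
\end{equation}
No answer in Mission $j$ has $\mathcal E_j<(\sigma/4)^j$ under both distributions. Le Cam's two-point argument \cite[Ch.~2]{tsybakov} then gives $R_j\ge c\sigma^j$.

\emph{Step 2: the bound $K^{-1/2}$.}
Let $\vartheta=\delta_0+N^{-2}\delta_1$ with probability $p$, and $\vartheta=\delta_0$ otherwise. Take $p=1/2\pm1/(16\sqrt K)$. Assumption~\ref{A} holds because both probabilities exceed $1/4$. By Pinsker's inequality, the distance is below $1/2$ even if the $\vartheta_i$ are revealed. From \eqref{eq:v},
\[
\frac uN=1+\frac p6\Big(1+\frac2{N^2}\Big),\qquad\frac{v_2}{v_1}=1+\frac p{9+p\,(2/3+3/N^2)} .
\]
Thus \eqref{eq:sep} holds with $\sigma=cK^{-1/2}$. By continuity, the atom at $1$ can be moved slightly to the left, so a RW is not needed. This step proves the proposition for bounded $K$, and from now on $K$ is large.

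\emph{Step 3: a perturbation that is small up to lag $T$.}
Let $\ell_0$ be a large absolute constant, and put
\[
\beta(t):=\arcsin\min(1,T/t),\quad\Lambda:=\ell+\ell_0,\quad\kappa:=\Lambda/\beta(N).
\]
Then $e^{-\Lambda}$ is of order $\rho$, and $e^{-\kappa\pi/2}\le K^{-1/2}$. If $\kappa\pi/2\le\Lambda+7\log\Lambda$, then $K^{-1/2}\ge e^{-\Lambda}\Lambda^{-7}$ and Step 2 suffices. We therefore assume
\begin{equation}\label{eq:case}
\kappa\pi/2>\Lambda+7\log\Lambda,
\end{equation}
which implies $N>T$. With $w:=z/N$, define
\[
F(z):=\frac{w^2}{(1+w)^4}\cdot\frac{\cosh(\kappa\arccos(T/z))}{\cosh(\kappa\pi/2)} .
\]
The cosine maps the strip $|\Re\theta|<\pi/2$ onto the right half-plane, identifying $\theta$ with $-\theta$. As $\cosh$ is even, the second factor is analytic on $\Re z>0$, and its modulus is at most one. It is real for real $t>0$, where its modulus is at most $2e^{-\kappa\beta(t)}$. For $t\ge T$ it is at least $e^{-\kappa\beta(t)}$. Setting $F(0):=0$, we deduce that
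\begin{equation}\label{eq:F}
\begin{aligned}
|F(t)|&\le K^{-1/2}, && 0\le t\le T,\\
|F(t)|&\le e^{-\Lambda}\Lambda^{-7}, && 0\le t\le\max(T,2N/3),\\
F(t)&\ge0, && t\ge T,\\
F(t)&\ge ce^{-\Lambda}, && (1-\Lambda^{-2})N\le t\le N .
\end{aligned}
\end{equation}
The second line uses \eqref{eq:case} for $t\le T$. For $T<t\le2N/3$ it uses $\beta(t)\ge\frac32\beta(N)$, which follows from the convexity of the arcsine. In the last line, \eqref{eq:arcsin} gives $\kappa\beta(t)\le\Lambda/(1-2/\Lambda)\le\Lambda+3$, and so $t>T$ by \eqref{eq:case}. The constant $c$ there does not depend on $\ell_0$.

Since $|F|\le|1+w|^{-2}$, the Paley--Wiener theorem gives $F(z)=\int_0^\infty e^{-xw}\varphi(x)\,dx$ for a real $\varphi\in L^2$. On the line $w=iy$, the angle $\theta=\arccos(T/z)$ satisfies $|\sin\theta|\ge1$. The second factor of $F$ thus has a $y$-derivative of modulus at most $\kappa T/(Ny^2)\le\Lambda/y^2$. It follows that $|dF/dy|\le C\Lambda/(1+y^2)$. Plancherel's identity gives $\int(1+x^2)\varphi^2\le C\Lambda^2$, and hence $\int|\varphi|\le C_3\Lambda$ for an absolute $C_3\ge1$.

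Let $\Delta$ be the image of $\varphi(x)\,dx/(C_3\Lambda)$ under $x\mapsto e^{-x/N}$. It is a signed measure on $(0,1)$ of total variation $\|\Delta\|\le1$, and
\begin{equation}\label{eq:Delta}
\int\phi^j\,\Delta(d\phi)=\frac{F(j)}{C_3\Lambda},\qquad j=0,1,\dots
\end{equation}

\emph{Step 4: randomizing the amplitude.}
Put $L:=\lceil\log_2K\rceil$ and $J:=[1/(8L^2),1/2]$. For a polynomial $p$ of degree less than $L$, Markov's inequality on $[0,1/2]$ reads $\max|p'|\le4L^2\max|p|$. It implies $|p(0)|\le2\max_J|p|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi_L$ on $J$ with
\[
\|\pi_L\|\le2,\qquad\int d\pi_L=1,\qquad\int s^k\,d\pi_L=0\quad(1\le k<L).
\]
Define
\[
\bar s:=\min\Big(\frac1{32L^2},\frac{T^2}{N^2}\Big),\qquad\Xi:=\frac{\bar s}{s}\,\pi_L(ds)\,\Delta(d\phi),
\]
so that $\|\Xi\|\le1/2$. Let $\Xi_+$ and $\Xi_-$ be the positive and negative parts of $\Xi$. The distribution $G_\pm$ gives mass $\Xi_\pm(ds,d\phi)$ to the WN\,+\,AR1 model
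\[
\vartheta=\delta_0+sT^{-2}\delta_\phi,
\]
and its remaining mass, which is at least $1/2$, to $\delta_0$. Then
\begin{equation}\label{eq:means}
\mu_{G_+}-\mu_{G_-}=\bar s\,T^{-2}\Delta,\qquad\|\mu_{G_\pm}-\delta_0\|\le2N^{-2}.
\end{equation}

In orthonormal coordinates on the contrasts of $\R^T$, a replicate with parameters $(s,\phi)$ has law $\mathcal N(0,\mathbf I+s\mathbf M_\phi)$. Here $\mathbf M_\phi$ is positive semidefinite and $\tr\mathbf M_\phi=T^{-2}g_{\delta_\phi}(T)\le1$. In particular $1\le\nu_\vartheta(a,b)\le2$ for $a+b\le T$, so both $G_\pm$ satisfy Assumption~\ref{A}.

\emph{Step 5: the replicates cannot be distinguished.}
For $0\le x<1$, the likelihood ratio of $\mathcal N(0,1+x)$ to $\mathcal N(0,1)$ has the Hermite expansion
\[
\sum_{k\ge0}\frac{(x/2)^k}{k!}\mathrm{He}_{2k}(y),
\]
whose $k$th term has $L^2$ norm at most $x^k$. Multiply these expansions over the eigenvalues $\lambda_i$ of $\mathbf M_\phi$. The likelihood ratio of a replicate to $p_0:=\mathcal N(0,\mathbf I)$ is then $1+\sum_{k\ge1}s^k\mathcal H_k(\phi)$, where, in $L^2(p_0)$,
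\[
\begin{gathered}
\|\mathcal H_k(\phi)\|^2\le\Big(\sum_i\lambda_i^2\Big)^k\le1,\\
\mathcal H_1(\phi)=\tfrac12(\mathbf y^\intercal\mathbf M_\phi\mathbf y-\tr\mathbf M_\phi).
\end{gathered}
\]
If $p_\pm$ is the density of one replicate under $G_\pm$, it follows that
\[
\frac{p_+-p_-}{p_0}=\bar s\sum_{k\ge1}\int s^{k-1}d\pi_L\int\mathcal H_k\,d\Delta .
\]
The terms with $2\le k\le L$ vanish, and those with $k>L$ have total norm at most $4\bar s\,2^{-L}\le4\bar s/K$.

The first term has norm at most $\bar s$ times the Frobenius norm of $\int\mathbf M_\phi\,d\Delta$. This matrix is the restriction to contrasts of the $T\times T$ matrix with entries $-T^{-2}\sum_{j<|t-t'|}\int\phi^jd\Delta$. By \eqref{eq:F} and \eqref{eq:Delta}, each entry has modulus at most $T^{-1}K^{-1/2}$, so the Frobenius norm is at most $K^{-1/2}$.

Altogether $\|(p_+-p_-)/p_0\|\le5\bar sK^{-1/2}$. Since $p_-\ge p_0/2$, we get $\chi^2(p_+\|p_-)\le50\bar s^2/K$. By Pinsker's inequality, the total variation distance for $K$ replicates is at most $5\bar s<1/2$.

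\emph{Step 6: the missions are separated.}
By \eqref{eq:v}, each of $u$, $v_1$ and $v_2$ has the form $\sum_{j=0}^{N-1}w_j\int\phi^jd\mu_G$ with $|w_j|\le N^2$. For $j\ge2N/3$, counting pairs $(s,t)$ shows that $w_j=0$ for $v_1$, while $w_j=(N-j)(N-j-1)$ for $u$ and $v_2$.

Put $V:=\bar sN^3e^{-\Lambda}/(C_3\Lambda T^2)$. As $K$ is large and $N>(\log K)^3$, we have $N\ge2\Lambda^2$. The weights of $u$ and $v_2$ with $j\ge(1-\Lambda^{-2})N$ therefore sum to at least $cN^3\Lambda^{-6}$. From \eqref{eq:F}--\eqref{eq:means} we obtain
\[
\begin{gathered}
|v_1^+-v_1^-|\le V\Lambda^{-7},\\
\min(u^+-u^-,\,v_2^+-v_2^-)\ge V(c_1\Lambda^{-6}-\Lambda^{-7}),
\end{gathered}
\]
where $c_1>0$ does not depend on $\ell_0$. We choose $\ell_0\ge10/c_1$. By \eqref{eq:means}, $u^\pm$ and $v_1^\pm$ are at most $3N$. Moreover $v_2^-\le4v_1^-$, and
\[
\tau^+-\tau^-=\frac{v_2^+-v_2^--(v_2^-/v_1^-)(v_1^+-v_1^-)}{2v_1^+}.
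\]
Hence \eqref{eq:sep} holds with $\sigma=cV\Lambda^{-6}/N$. Finally, $\Lambda\ge T\log K/(\pi N)$ gives $\bar sN^2/T^2\ge c\Lambda^{-2}$. Therefore $\sigma\ge ce^{-\Lambda}\Lambda^{-9}\ge c\rho\,\ell^{-9}$, and Step 1 completes the proof.
\end{proof}

Propositions~\ref{P1} and \ref{P2} prove Theorem~\ref{thm}.

\subsection{Comparison with Fixed Parameters}

One might attribute the logarithmic horizon of Corollary~\ref{cor} to the Gauss--Markov model itself. The following result shows that, for a model of given order, it is caused by the variation between replicates. The proof uses an elementary form of Tur\'an's power sum method \cite{turan}.

\begin{Proposition}\label{P3}
Suppose that Assumption~\ref{B} holds, that $N\ge T$ and that $G$ is concentrated on one element of $\M_m$, $m\ge1$. If the minimum in \eqref{eq:est} is taken over $\M_m$, then for $j=1,2$
\[
\E\Big[\sup_{\rm missions}\mathcal E_j\Big]\le C_m\Big(\frac{(N/T)^{2m+1}(\log K)^5}{\sqrt K}\Big)^j .
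\]
\end{Proposition}

\begin{proof}
We may assume that $K$ is large and the right-hand side is small. As in Proposition~\ref{P1}, the pair $(\hat\mu,\mu_G)$ satisfies \eqref{eq:match} with probability at least $1-CK^{-2}$.

By \eqref{eq:g}, on the positive integers $tD_T(t)$ is a linear combination of $1$, $t$, $t^2$ and at most $2m$ further functions, each equal to $t^3$ or to some $\phi^t$. Along any arithmetic progression, its values $y_0,y_1,\dots$ thus satisfy a linear recurrence of order $d:=2m+3$ with roots in $[0,1]$. Interpolate $z^n$ at these roots in Newton's form. The divided difference of order $i$ is at most $\binom ni$, and the coefficients of the $i$th Newton polynomial have absolute sum at most $2^i$. Hence
\[
|y_n|\le\sum_{i<d}\binom ni2^i\,\max_{k<d}|y_k| .
\]
Use progressions of step $\lfloor T/d\rfloor$ whose first $d$ points lie in $[1,T]$. Lemma~\ref{L2} gives $|D_T(t)|\le C_m\epsilon S(T)(t/T)^{2m+1}$ for integers $t\ge T$.

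Since $D_n(a)=D_T(a)-aD_T(n)/n$, this bound and Lemma~\ref{L2} show that Lemma~\ref{L4} applies with $\eta=1$ and $\sigma=C_m\epsilon(N/T)^{2m+1}$. Take $k=\lceil\log K\rceil+4$ and conclude as after \eqref{eq:loewner}.
\end{proof}

For the WN\,+\,AR1 model, fixed parameters thus allow missions of length $TK^{1/6}$, up to logarithmic factors. With random parameters the limit is $T\log K$. This is so even though, in the construction of Step 4, the WV of any two replicates differ by at most a factor of two at every observed scale.

\subsection{Discussion}

Theorem~\ref{thm} quantifies the cost of short replicates. Up to logarithmic factors, reporting the variance with relative error $\sigma$ requires $\sigma^{-1/\alpha}$ replicates:
\begin{center}
\begin{tabular}{c|ccccc}
$N/T$ & $\le1$ & $2/\sqrt3$ & $\sqrt2$ & $2$ & $10$\\ \hline
$1/\alpha$ & $2$ & $3$ & $4$ & $6$ & $31.4$
\end{tabular}
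\end{center}
In particular, replacing replicates as long as the mission by replicates half as long cubes the number needed.

The theorem also settles how to divide a total recording time $KT=nN$, with $n\ge1$. If $T\ge N$, then $K\le n$ and $\rho\ge n^{-1/2}$. If $r:=N/T>1$, then $\alpha\le1/(2r)$ and $\rho=(rn)^{-\alpha}\ge\frac12n^{-1/2}$. The choice $T=N$ gives $\rho=n^{-1/2}$. Up to logarithmic factors, it is therefore optimal to record replicates as long as the mission, and as many as the budget allows. Longer replicates do not remove the floor $K^{-1/2}$ of Step 2, which comes from sampling the $\vartheta_i$. For the same reason, the $\sqrt{KT}$ normalization stated in \cite{bakalli} cannot hold in general for a non-degenerate $G$.

Pooling second moments loses at most logarithmic factors, which supports the principle behind the AWV. Two changes to that estimator are needed, however. First, the fitted model must be allowed more AR1 components than a single replicate has, because the target is $\mu_G$. Second, balanced wavelets do not suffice. For $T\ge3$, the $\lfloor T/2\rfloor$ functions $\phi\mapsto\nu_{\delta_\phi}(a,a)$ cannot span the $T-1$ independent polynomials $\gamma_{\delta_\phi}(h)$, $1\le h<T$. Some signed measure on $(0,1)$ therefore annihilates the former but not all of the latter, and it has total mass zero since $\nu_{\delta_\phi}(1,1)=1$. Use its normalized positive and negative parts as laws of $\phi$ in $\delta_0+T^{-2}\delta_\phi$. The two sensors have the same expected AV at every observable averaging time, but different covariances. This ambiguity, which may be numerically small, is related to the one described by Greenhall \cite{greenhall}.

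Finally, we specify the scope of the results. The upper bound uses Gaussianity only through a bound on fourth moments of wavelet coefficients. Since \eqref{eq:loewner} compares quadratic forms, it also adds up over uncorrelated sensor axes. The criteria are mean squared errors of fixed linear filters, averaged over runs. They do not address exact coverage within one run, or filters that adapt their gains during the mission. The lower bound is a worst case, attained by missions with a long outage, and frequently aided missions can be easier. We have not optimized the constants, the powers of $\ell$ or the number of states of $\hat\mu$.

\section{Conclusions}\label{sec:conc}

We determined how precisely a navigation filter can be calibrated from replicates whose parameters vary. Up to logarithmic factors, the optimal relative errors are $K^{-\alpha}$ for the reported variance and $K^{-2\alpha}$ for the excess MSE, with $\alpha=\pi^{-1}\arcsin\min(1,T/N)$. A single model fitted to pooled unbalanced wavelet variances attains them for all missions, and no other use of the data improves the exponents, even for a white noise plus one Gauss--Markov process. Replicates as long as the mission give the rates $K^{-1/2}$ and $K^{-1}$, while repetition extends the calibrated horizon beyond their length only by a factor of order $\log K$.

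\begin{thebibliography}{99}

\bibitem{allan} D.~W. Allan, ``Statistics of atomic frequency standards,'' \emph{Proc. IEEE}, vol.~54, 1966.

\bibitem{gmwm} S.~Guerrier, J.~Skaloud, Y.~Stebler and M.-P. Victoria-Feser, ``Wavelet-variance-based estimation for composite stochastic processes,'' \emph{J. Amer. Statist. Assoc.}, vol.~108, 2013.

\bibitem{radi} A.~Radi, G.~Bakalli, S.~Guerrier, N.~El-Sheimy, A.~B. Sesay and R.~Molinari, ``A multisignal wavelet variance-based framework for inertial sensor stochastic error modeling,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~68, 2019.

\bibitem{bakalli} G.~Bakalli, D.~A. Cucci, A.~Radi, N.~El-Sheimy, R.~Molinari, O.~Scaillet and S.~Guerrier, ``Multi-signal approaches for repeated sampling schemes in inertial sensor calibration,'' arXiv:2105.06217, 2021.

\bibitem{langel} S.~Langel, O.~Garc\'ia Crespillo and M.~Joerger, ``Overbounding the effect of uncertain Gauss-Markov noise in Kalman filtering,'' \emph{NAVIGATION}, vol.~68, no.~2, 2021.

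\bibitem{lethander} K.~A. Lethander and C.~N. Taylor, ``Conservative estimation of inertial sensor errors using Allan variance data,'' \emph{NAVIGATION}, vol.~70, no.~3, 2023.

\bibitem{brown} H.~J. Brown and Y.~Grabovsky, ``On feasibility of extrapolation of completely monotone functions,'' arXiv:2401.15178, 2024.

\bibitem{robinson} P.~M. Robinson, ``Statistical inference for a random coefficient autoregressive model,'' \emph{Scand. J. Statist.}, vol.~5, 1978.

\bibitem{osw} A.~Orlitsky, A.~T. Suresh and Y.~Wu, ``Optimal prediction of the number of unseen species,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~113, 2016.

\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{tu} S.~Tu, R.~Frostig and M.~Soltanolkotabi, ``Learning from many trajectories,'' arXiv:2203.17193, 2022.

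\bibitem{girardi} M.~Girardi and W.~Sweldens, ``A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces,'' \emph{J. Fourier Anal. Appl.}, vol.~3, 1997.

\bibitem{lugosi} G.~Lugosi and S.~Mendelson, ``Mean estimation and regression under heavy-tailed distributions: A survey,'' \emph{Found. Comput. Math.}, vol.~19, 2019.

\bibitem{hyers} D.~H. Hyers, ``On the stability of the linear functional equation,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~27, 1941.

\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.

\bibitem{cailow} T.~T. Cai and M.~G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol.~39, 2011.

\bibitem{wuyang} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

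\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{turan} P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.

\bibitem{greenhall} C.~A. Greenhall, ``Spectral ambiguity of Allan variance,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~47, 1998.

\end{thebibliography}

\end{document}
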